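\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\vect}{\operatorname{vec}}
\newcommand{\id}{\operatorname{I}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\title[Testing a Markov chain observed at random times]{Testing a Markov chain observed at random times: a short proof of the limit law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note gives a short proof of a theorem of Barsotti, Philippe and Rochet on Markov chains with random sampling. The theorem states that their statistic for testing affine constraints on the transition matrix has a generalized chi-squared limit. We observe that, with probability tending to one, the statistic is a fixed rational function of a convergent random vector, and that the denominators do not vanish at the limit. The theorem then follows from one application of the continuous mapping theorem, with no remainder to bound and no perturbation theory for projectors. The same formula shows that the statistic still has a limit law when the two assumptions of the theorem are removed.
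\end{abstract}

\maketitle

\section{Introduction}\label{sec:int}

Inference for a finite Markov chain is well understood when every transition is recorded \cite{AG,Bil,Gut}. The situation changes if an unknown random number of steps separates two observations. The data then estimate a mixture $Q$ of the powers of the transition matrix $P$, rather than $P$ itself. Barsotti, De Castro, Espinasse and Rochet \cite{BDER} showed how to recover a sparse $P$ from the relation $PQ=QP$. Barsotti, Philippe and Rochet \cite{BPR} used this relation to test affine constraints on $P$. Their statistic $S$ measures how much the constraints increase the least squared norm of a commutator with the empirical matrix $\hat Q$, and their main result \cite[Theorem 3.1]{BPR} gives its limit under the null hypothesis.\\

The difficulty is that the unconstrained model need not be identifiable. One of the two least squares problems defining $S$ may therefore have a design matrix that is both random and rank deficient. The proof in \cite{BPR}, the only one we know of, has four steps:
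\begin{itemize}
\item[a)] $S$ is expressed through the difference of two random orthogonal projectors;
\item[b)] the error made by replacing them with deterministic projectors is bounded by means of the operator norm;
\item[c)] the first projector is shown to converge by inverting the normal equations;
\item[d)] the second is shown to converge because the projector onto the range of a matrix varies continuously as long as the rank does not increase.
\end{itemize}
The fact used in d) is not proved in \cite{BPR}. It is a known result from the perturbation theory of generalized inverses \cite{Ste,Wed}; see \cite{Xu} for recent bounds and \cite{And} for the role of such rank conditions in testing.\\

Can the limit be found without studying these projectors? We show that it can. A squared distance to a subspace is a ratio of two Gram determinants, and the assumptions of \cite{BPR} allow the vectors entering these determinants to be selected once and for all. This makes $S$ a rational function, whose continuity is evident, and steps b), c) and d) are no longer needed.\\

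The ingredients are classical. The determinant formula is in \cite[Chapter IX]{Gan}, and selecting a maximal set of independent columns is a standard device for matrices of constant rank. The idea of viewing a test statistic as a ratio of polynomials appears in work on singular Wald tests by Glonek \cite{Glo}, Dufour, Renault and Zinde-Walsh \cite{DRZ}, and Drton and Xiao \cite{DX}. Our contribution is to apply these ideas to $S$.\\

Section \ref{sec:prob} describes the model. Section \ref{sec:H} states the theorem and the two elementary tools of its proof. Section \ref{sec:sing}, on which the theorem does not depend, examines what happens without its assumptions. The Appendix contains the proofs.

\section{The problem}\label{sec:prob}

The setting is that of \cite{BPR}. Let $X$ be an irreducible aperiodic Markov chain on $\{1,\dots,N\}$, $N\geq 3$, with transition matrix $P$ and invariant distribution $\pi$. One observes $Y_k=X_{T_k}$ for $k=1,\dots,n$, where the gaps $T_k-T_{k-1}$ are iid with law $\mu$ on $\mathbb N$ and independent of $X$. As is implicit in \cite{BPR}, we take $\mu(0)<1$, since otherwise the observations are constant. Then $Y$ is an irreducible aperiodic Markov chain with invariant distribution $\pi$, and its transition matrix
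$$ Q=\sum_{\ell\geq 0}\mu(\ell)P^\ell $$
commutes with $P$.\\

Let $\hat Q_{ij}$ be the proportion of the observed transitions from $i$ that lead to $j$. The event that some row is undefined has probability tending to zero, so it has no effect on limit laws; we put $\hat Q=Q$ on it. Transitions of probability zero are not observed, so almost surely $\hat Q$ belongs to
$$ \mathcal Q=\{R\in\mathbb R^{N\times N}:\ R\mathbf 1=\mathbf 1,\ \supp(R)\subseteq\supp(Q)\}. $$
Write $p=\vect(P)$, $q=\vect(Q)$ and $\hat q=\vect(\hat Q)$, where $\vect$ stacks the columns of a matrix. Like \cite{BPR}, we start from the classical central limit theorem for transition frequencies \cite{Bil,Gut}:
\begin{equation}\label{clt}
\sqrt n\,(\hat q-q)\tod\mathcal N(0,\Sigma),\qquad
\Sigma_{ij,k\ell}=\frac{\delta_{ik}}{\pi_i}\big(\delta_{j\ell}Q_{ij}-Q_{ij}Q_{i\ell}\big).
\end{equation}

Prior knowledge of $P$ is described by an affine model $\mathcal M=\{m\in\mathbb R^{N^2}:Am=b\}$ containing $p$. Commutators are represented by the matrix $\Delta(R)=\id\otimes R-R^\top\otimes\id$, which is linear in $R$ and satisfies
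$$ \Delta(R)\vect(M)=\vect(RM-MR)=-\Delta(M)\vect(R). $$

\section{The limit law of the test on $P$}\label{sec:H}

The null hypothesis $\mathcal H_0:A_0p=b_0$ defines the submodel $\mathcal M_0=\{m\in\mathcal M:A_0m=b_0\}$. It is tested with
$$ S=n\Big(\inf_{m\in\mathcal M_0}\Vert\Delta(\hat Q)m\Vert^2-\inf_{m\in\mathcal M}\Vert\Delta(\hat Q)m\Vert^2\Big), $$
where the norm is Euclidean. Put $V=\ker(A)$ and $V_0=\ker(A)\cap\ker(A_0)$, so that under $\mathcal H_0$ we have $\mathcal M=p+V$ and $\mathcal M_0=p+V_0$. Let
$$ E=\Delta(Q)V,\qquad E_0=\Delta(Q)V_0,\qquad F=E\cap E_0^\perp, $$
and let $\Pi_F$ be the orthogonal projector onto $F$. In this notation, the assumptions of \cite{BPR} read as follows.
\begin{itemize}
\item[\textbf{A1.}] $\Delta(Q)$ is one-to-one on $V_0$.
\item[\textbf{A2.}] $\dim(\Delta(R)V)\leq\dim(E)$ for all $R\in\mathcal Q$.
\end{itemize}
Finally, $\chi^2_G(W)$ is the law of $\epsilon^\top W\epsilon$ for $\epsilon\sim\mathcal N(0,\id)$.

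\begin{theorem}[Barsotti, Philippe and Rochet]\label{th1}
If \textbf{A1}, \textbf{A2} and $\mathcal H_0$ hold, then as $n\to\infty$,
$$ S\tod\chi^2_G(W),\qquad W=\Pi_F\Delta(P)\Sigma\Delta(P)^\top\Pi_F. $$
\end{theorem}

\noindent See the Appendix for the proof, which uses \eqref{clt} and the following two facts.
\begin{itemize}
\item[-] \emph{Volume is base times height.} Let $g(x_1,\dots,x_j)=\det(x_i^\top x_k)_{i,k\leq j}$ be the Gram determinant, equal to $1$ for $j=0$. It is a polynomial in the coordinates of the $x_i$, and is non-zero exactly when they are linearly independent. For every vector $z$,
\begin{equation}\label{gram}
g(x_1,\dots,x_j,z)=g(x_1,\dots,x_j)\,\dist^2\big(z,\Span(x_1,\dots,x_j)\big).
\end{equation}
Indeed, subtracting from $z$ its projection onto the span leaves the determinant unchanged and makes the Gram matrix block diagonal.
\item[-] \emph{Continuous mapping} \cite[Theorems 2.3 and 2.7]{vdV}. Suppose that $\xi_n\tod\xi$, and that $f$ is continuous on an open set containing $\xi$ almost surely. If $S_n=f(\xi_n)$ with probability tending to one, then $S_n\tod f(\xi)$.
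\end{itemize}

To estimate the critical value, \cite{BPR} also uses the consistency of $\Pi_{\hat F}$, where $\hat F=\Delta(\hat Q)V\cap(\Delta(\hat Q)V_0)^\perp$. This is now a by-product. For the function $f$ defined in \eqref{f} below and a fixed $z$, we have $z^\top\Pi_{\hat F}z=f(\hat Q,z)$ with probability tending to one, and $f(\hat Q,z)\to f(Q,z)=z^\top\Pi_Fz$ in probability. By polarization, $\Pi_{\hat F}\to\Pi_F$ in probability.

\section{The role of the assumptions}\label{sec:sing}

In our proof, \textbf{A1} and \textbf{A2} serve to obtain denominators that do not vanish at $Q$. When a denominator does vanish there, its terms of lowest degree can replace its constant term, as in \cite{DRZ,DX}. Write \eqref{clt} in matrix form as $\Xi_n:=\sqrt n\,(\hat Q-Q)\tod\Xi$. These matrices take their values in the linear space $\mathcal T=\mathcal Q-Q$.

\begin{proposition}\label{prop}
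Under $\mathcal H_0$ alone, $S\tod\rho(\Xi)$ for a rational function $\rho$ on $\mathcal T$ whose denominator is almost surely non-zero at $\Xi$. The law of $\rho(\Xi)$ can differ from $\chi^2_G(W)$, even when \textbf{A1} holds.
\end{proposition}

\noindent This too is proved in the Appendix. In particular, \textbf{A2} cannot simply be deleted from Theorem \ref{th1}.

\section{Conclusion}\label{sec:concl}

The limit law of \cite{BPR} follows, under its original assumptions, from the asymptotic normality of $\hat Q$, a choice of basis and the continuity of a rational function. A lack of identifiability in the full model costs only a dimension count. The assumptions serve to identify the limit as $\chi^2_G(W)$, and are not needed for a limit to exist.

\section{Appendix}\label{sec:app}

\noindent\textit{Proof of Theorem \ref{th1}.} Since $P$ and $Q$ commute,
$$ Z_n:=\sqrt n\,\Delta(\hat Q)p=-\Delta(P)\sqrt n\,(\hat q-q). $$
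So by \eqref{clt}, $(\hat Q,Z_n)\tod(Q,Z)$ with $Z\sim\mathcal N\big(0,\Delta(P)\Sigma\Delta(P)^\top\big)$.

By \textbf{A1}, a basis $v_1,\dots,v_t$ of $V_0$ can be extended to a list $v_1,\dots,v_s$ in $V$ that $\Delta(Q)$ maps to a basis of $E$. Writing $x_i=\Delta(R)v_i$, define the rational function
\begin{equation}\label{f}
f(R,z)=\frac{g(x_1,\dots,x_t,z)}{g(x_1,\dots,x_t)}-\frac{g(x_1,\dots,x_s,z)}{g(x_1,\dots,x_s)}.
\end{equation}
It is continuous on $U\times\mathbb R^{N^2}$, where $U$ is the open neighborhood of $Q$ on which the denominators are non-zero. Let $R\in U\cap\mathcal Q$. The vectors $x_1,\dots,x_t$ span $\Delta(R)V_0$. The vectors $x_1,\dots,x_s$ span $\Delta(R)V$, because they are independent and this space has dimension at most $s$ by \textbf{A2}. Hence \eqref{gram} gives
$$ f(R,z)=\inf_{v\in V_0}\Vert z+\Delta(R)v\Vert^2-\inf_{v\in V}\Vert z+\Delta(R)v\Vert^2. $$
For $R=Q$, this equals $\Vert\Pi_Fz\Vert^2$ by the Pythagorean theorem. For $(R,z)=(\hat Q,Z_n)$ with $\hat Q\in U$, it equals $S$, by the substitution $m=p+v/\sqrt n$. As $\mathbb P(\hat Q\in U)\to1$, continuous mapping yields $S\tod\Vert\Pi_FZ\Vert^2$. Finally, $\Pi_FZ$ has the law of $W^{1/2}\epsilon$, whose squared norm is $\epsilon^\top W\epsilon$. \qed

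\vskip 1cm

\noindent\textit{Proof of Proposition \ref{prop}.} For $H\in\mathcal T$, \eqref{clt} gives
$$ \operatorname{var}\Big(\sum_{i,j}H_{ij}\Xi_{ij}\Big)=\sum_{i,j}\frac{Q_{ij}}{\pi_i}\Big(H_{ij}-\sum_kQ_{ik}H_{ik}\Big)^2. $$
If this vanishes, each row of $H$ is constant on the support of the corresponding row of $Q$. It is also zero elsewhere and sums to zero, so $H=0$. Thus the Gaussian matrix $\Xi$ has a density on $\mathcal T$, and a non-zero polynomial on $\mathcal T$ is almost surely non-zero at $\Xi$. We keep $Z_n$ as above and put $Z=-\Delta(P)\vect(\Xi)$.

Let $L$ be $V_0$ or $V$, and let $s=\max_{R\in\mathcal Q}\dim(\Delta(R)L)$. Choose $v_1,\dots,v_s\in L$ whose images under $\Delta(R)$ are independent for some $R\in\mathcal Q$. For $H\in\mathcal T$, write $x_i=\Delta(Q+H)v_i$ and set
$$ \alpha(H)=g(x_1,\dots,x_s),\qquad\beta(H,z)=g(x_1,\dots,x_s,z). $$
The polynomial $\alpha$ is non-zero; let $\ell$ be the lowest degree of its terms. By \eqref{gram}, $0\leq\beta(H,z)\leq\alpha(H)\Vert z\Vert^2$, so $\beta(uH,z)=O(u^\ell)$ as $u\to0$, for every $H$ and $z$. Therefore
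$$ \tilde\alpha(u,H)=u^{-\ell}\alpha(uH)\qquad\text{and}\qquad\tilde\beta(u,H,z)=u^{-\ell}\beta(uH,z) $$
are polynomials, and $\tilde\alpha(0,\cdot)$ is non-zero. When $\alpha(H)\neq0$, the $x_i$ span $\Delta(Q+H)L$ by the maximality of $s$. Taking $H=\hat Q-Q$, we obtain
$$ n\inf_{m\in p+L}\Vert\Delta(\hat Q)m\Vert^2=\frac{\tilde\beta(n^{-1/2},\Xi_n,Z_n)}{\tilde\alpha(n^{-1/2},\Xi_n)} $$
whenever the denominator is non-zero. This event has probability tending to one, since the denominator converges in distribution to $\tilde\alpha(0,\Xi)$, which is almost surely non-zero. Subtracting the formulas for $L=V_0$ and $L=V$, and applying continuous mapping to $(n^{-1/2},\Xi_n,Z_n)\tod(0,\Xi,Z)$, proves the first claim.

For the second, let $P$, and hence $Q$, have positive entries. Take for $\mathcal M$ the line through $p$ and $\vect(\id)$, and let $\mathcal M_0=\{p\}$. Then $V_0=\{0\}$, so \textbf{A1} holds. Moreover $E=\{0\}$, so $W=0$. Since $\id$ commutes with $\hat Q$, the infimum over $\mathcal M$ is zero, and
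$$ S=\Vert Z_n\Vert^2\tod\Vert\vect(P\Xi-\Xi P)\Vert^2. $$
Choose $h\neq0$ with $h^\top\mathbf 1=0$, and put $H=\mathbf 1h^\top\in\mathcal T$. Then $PH-HP=\mathbf 1h^\top(\id-P)\neq0$, because the left fixed vectors of $P$ are the multiples of $\pi$. The limit is thus a non-zero polynomial in $\Xi$. It is almost surely non-zero, whereas $\chi^2_G(W)$ is the Dirac mass at zero. \qed

\end{document}
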